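# CERTIFYING THE SHELL WITHOUT THE PARTITION: FROM LABELED BOXES TO MANY NEARLY TOUCHING CONVEX MODES

Claude

*Autonomous unpublished manuscript*

## Abstract

The end-to-end certificate for negative-sampling anomaly detection (Anonymous, 2027, Theorem 4.5) requires every training point to be assigned to its correct operating mode. We remove that hypothesis by recovering the assignment exactly, for boxes and for much more general shapes. The number of modes may be polynomial in the dimension $D$, and the gap $\Delta$ between them may be much smaller than their spread $\sigma$. *Limits:* statistical query algorithms need complexity $D^{\Omega(\sigma^2/\Delta^2)}$ for two modes and $D^{\Omega(\log K)}$ for $K$ boxes. *Constructions:* we prove that no solution of a semidefinite relaxation of "a polytope with an empty margin" can split a log-Sobolev mode. The degree of the relaxation is polylogarithmic in the number of facets. *Algorithms:* least squares over the relaxation finds the partition at cost $\exp((\sigma/\Delta)^2\,\mathrm{polylog})$, matching the lower bound's dependence on the gap. A recent log-Sobolev theorem extends the result to all log-concave modes. For axis-aligned boxes we obtain the full certificate from unlabeled data, at quasi-polynomial cost for any inverse-polynomial gap.

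## 1 Introduction

A plant with dozens of switches has many healthy regimes, and its logs seldom say which one is active. Two regimes can each vary widely and still be divided by a narrow strip that healthy operation never enters. A detector that merges them accepts every fault in that strip.

*Sampling the Shell* (Anonymous, 2027) certifies a detector for a union of separated, axis-aligned boxes. Its Theorem 4.5 fits a box to the positives of each mode and tests the box with negatives drawn near its walls. The partition into modes is a hypothesis. The implementation obtains it from $k$-means without a guarantee, and the authors list this first among their limitations.

Separation alone does not make the partition easy to find. Two points of one mode are typically about $\sigma\sqrt D$ apart, which hides a gap $\Delta\ll\sigma$. Neighboring modes can also have means only $O(\sigma)$ apart. Our contributions:

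- **Limits** (§3). In the statistical query model, the exponent of the cost must grow quadratically in $\sigma/\Delta$ and logarithmically in $K$ (Theorem 3.2).
- **Constructions** (§4). We build a tractable convex set that contains the indicator of each mode and whose members are all nearly constant on each mode (Theorem 4.2). This is the main technical result.
- **The certificate** (§5). We recover the partition exactly and certify without labels (Theorem 5.1). The cost is quasi-polynomial for $K=\mathrm{poly}(D)$ modes and $\Delta=\sigma/\mathrm{polylog}\,D$.

## 2 Background and Related Work

Positives are i.i.d. from a law $P$ with support $\mathcal N\subseteq B=[0,1]^D$. Negatives are synthetic and importance-weighted to represent Lebesgue measure. Write $\mathcal N^t$ for the $t$-inflation in the sup metric $d_\infty$. We use the certificate of Anonymous (2027, Definition 4.4).

**Definition 2.1.** A union of boxes $\widehat{\mathcal N}$ is *$(\varepsilon,\alpha)$-certified* if both of the following hold with probability at least $1-\alpha$.

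- *Coverage:* $\widehat{\mathcal N}\subseteq\mathcal N$, and each estimated edge is within $\varepsilon$ of the true edge.
- *Resolution:* for every $i\ge1$ in the sweep, the median-of-means estimate of the extra risk of $\widehat{\mathcal N}^{i\varepsilon}$ over $\widehat{\mathcal N}$ is positive.

The closest work on the partition is sum-of-squares clustering (Hopkins & Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2024). It handles subgaussian components in quasi-polynomial time when their means are a large multiple of $\sigma\sqrt{\log K}$ apart. Li & Liu (2022) reach polynomial time for translates of a Poincaré law at polylogarithmic separation. Brubaker & Vempala (2008) and Bakshi et al. (2024) allow affine-invariant separation, but still require a large discrepancy in means or covariances. These conditions can already fail when one narrow strip is removed from a convex body.

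Density-based clustering (Chaudhuri & Dasgupta, 2010) uses the gap itself, with sample bounds exponential in $D$. Our relaxation is a form of maximum-margin clustering (Xu et al., 2004). For uniform laws on Boolean subcubes, the discrete analogue of boxes, De et al. (2015) and Chen & Moitra (2019) give algorithms with logarithmic exponents. We know of no earlier quasi-polynomial guarantee for polynomially many general convex modes under a small pairwise gap.

Several tools are borrowed. Subset variables come from the sum-of-squares papers above, and weighting by overlap with a true component comes from list decoding (Karmalkar et al., 2019). The heat-flow calculation follows Chen et al. (2022). Counting eigenvalues through a trace follows Arora et al. (2010). The lower bounds adapt the hidden-direction method of Diakonikolas et al. (2017), the duality argument of Diakonikolas et al. (2021), and the usual parity construction. Our new step transfers a relaxed solution from the sample to a Gaussian channel on the population. There the facets can be treated one at a time, and their errors add.

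## 3 The Limits of Finding the Modes

### 3.1 Setting

**Assumption 3.1.** $P=\sum_{k\le K}w_kP_k$ with $w_k\ge w$. There are unknown laws $\mu_k$ on $B$, with supports $\mathcal N_k$, such that $\kappa^{-1}\le dP_k/d\mu_k\le\kappa$. For some $0<\Delta\le1$ and $\sigma\ge\Delta$, one of the following holds.

- **(L)** Each $\mu_k$ satisfies the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2\sigma^2\,\mathbb E|\nabla f|^2$. The convex hulls of the $\mathcal N_k$ are pairwise at Euclidean distance at least $\Delta$.
- **(C)** Each $\mu_k$ has a log-concave density and covariance at most $\sigma^2I$. The $\mathcal N_k$ are pairwise at Euclidean distance at least $\Delta$.
- **(A)** Each $\mu_k$ is uniform on an axis-aligned box with sides at least $\Delta$. The boxes are pairwise at $d_\infty$-distance at least $\Delta$. Here we set $\sigma=1$.

Case (A) is the model of the earlier certificate. Case (L) includes rotated boxes and Gaussians restricted to convex sets. Case (C) includes the uniform law on every convex body.

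### 3.2 Narrow gaps and many modes are both costly

A statistical query returns the mean of a $[-1,1]$-valued function up to a tolerance. A testing problem has *complexity at least $T$* if success probability $2/3$ requires at least $T$ queries or tolerance at most $1/T$. An algorithm that partitions samples can tell one mode from several, so we bound that test.

**Theorem 3.2 (Lower bounds).** For large $D$ and an absolute constant $C$, distinguishing one mode from $K$ modes has complexity at least:

1. $D^{\Omega(\sigma^2/\Delta^2)}$ under (L) or (C), with $K=2$, $\kappa=3$, $w=1/8$, $\sigma=1/D$, and any $C\le\sigma/\Delta\le D^{1/5}$;
2. $D^{\Omega(\log K)}$ under (A), with $\kappa=1$, $w=1/K$, $\Delta=1/6$, and $K$ any power of three in $[C,D]$.

## 4 Four Building Blocks

Suppose that $M$ positives are to be partitioned with failure probability $\alpha$. Put $\bar K=\lfloor1/w\rfloor$ and

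$$
\Lambda=\log\frac{eDM\kappa(1+\sigma)}{w\alpha\Delta},\qquad
T=\begin{cases}
\exp\big(C(\sigma/\Delta)^2\Lambda^{6}\big)&\text{under (L)},\\
\exp\big(C(\sigma/\Delta)^2\Lambda^{10}\big)&\text{under (C)},\\
(2D/\Delta)^{C\Lambda}&\text{under (A)}.
\end{cases}\tag{1}
$$

*Cost* counts positives and arithmetic operations. We charge a semidefinite program a polynomial in its size and suppress numerical precision.

**(B1) Relaxed cells.** Given positives $x_1,\dots,x_n$, a Boolean variable $z_j$ says that $x_j$ belongs to a cell. Under (L) and (C) the cell is a polytope with $\bar K$ facets, and under (A) it is a product of unions of grid intervals. Every point must lie inside the cell or beyond a margin around it. Equations (5) and (11) give the constraints. They involve Boolean *point variables*, including the $z_j$, and *shape variables* describing the cell.

A *relaxed solution of order $t$* is a linear functional $L$ on polynomials of degree at most $100$ in the point variables and at most $t$ in the shape variables. Whenever the degrees permit, it satisfies:

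- $L[1]=1$ and $L[q^2]\ge0$;
- $L[gq]=0$ for each constraint $g=0$, including the Boolean identities;
- $L[gq^2]\ge0$ for each constraint $g\ge0$.

Let $\mathcal F\subseteq[0,1]^n$ be the convex set of vectors $(L[z_j])_j$. On $\mathbb R^n$ use the norm $\|f\|_n^2=n^{-1}\sum_jf_j^2$.

**Definition 4.1.** $\mathcal F$ is *$\epsilon$-rigid* if there are nonempty sets $I_k\subseteq\{j:x_j\in\mathcal N_k\}$, covering all but $\epsilon^2n$ indices, such that every $\mathbf 1_{I_k}$ lies in $\mathcal F$ and every $f\in\mathcal F$ is within $\epsilon$ of their linear span.

**Theorem 4.2 (Relaxed cells do not split modes).** Under Assumption 3.1, one can choose $n\ge M$ and $t$, with $n$ and the program size at most $T$, so that $\mathcal F$ is $e^{-10\Lambda}$-rigid with probability at least $1-\alpha/2$.

**(B2) Least-squares rounding.** Project each data column $(x_{jd})_{j\le n}$ onto $\bar K\cdot\mathrm{conv}(\mathcal F\cup\{0\})$. Let $\hat x_j\in\mathbb R^D$ collect the fitted coordinates of point $j$.

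**Lemma 4.3 (Rounding finds the mode means).** Suppose that $\mathcal F$ is $\epsilon$-rigid. Apart from a fraction $\epsilon^2+32D\bar K\epsilon/\Delta^2$ of the indices, each $j$ lies in some $I_k$, and $\hat x_j$ is at distance less than $\Delta/4$ from the mean of $\{x_i:i\in I_k\}$.

**(B3) Band negatives for boxes.** For an estimated box $\widehat{\mathcal N}_k$, mix the uniform laws on $\widehat{\mathcal N}_k^\varepsilon\setminus\widehat{\mathcal N}_k$ and on $B$ equally. Weight each draw by its inverse density. A draw costs $O(D)$: choose the first coordinate that exits the box, with probability proportional to the corresponding volume, and then sample the coordinates independently.

**(B4) Band negatives for convex modes.** Two positives from the same mode also give a shell sampler.

**Proposition 4.4.** Under (C), let $\mu_k$ be uniform on a body with coordinate extents at most $\rho$, and let $\varepsilon\sqrt D<\Delta$. For independent $X,X'\sim P_k$, the point $X+(\varepsilon/\rho)(X-X')$ lies in $\mathcal N^\varepsilon\setminus\mathcal N$ with probability at least $\kappa^{-1}D\varepsilon/(\rho+D\varepsilon)$.

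At the shell scale $\varepsilon=\rho/D$, this rate is $1/(2\kappa)$.

## 5 The Algorithm and Its Certificate

**Algorithm 1.** The input is $M$ unlabeled positives and $w,\kappa,\sigma,\Delta,\alpha$.

1. Draw $n-M$ further positives and shuffle all $n$.
2. Form $\mathcal F$ and compute the $\hat x_j$ by (B2).
3. Put two input points in the same class when $|\hat x_j-\hat x_{j'}|<\Delta/2$.

**Theorem 5.1 (End-to-end certificate without a given partition).** Under Assumption 3.1, Algorithm 1 has cost at most $T$ from (1), for a suitable absolute constant $C$.

1. *(Exact partition.)* With probability at least $1-\alpha$, it returns the true partition of all $M$ points.
2. *(Certificate.)* Under (A), let the sides be at most $\rho$, and let $0<\varepsilon<\Delta$ satisfy $\mathcal N^\varepsilon\subseteq B$. If
$$M\ge\frac{\kappa\rho}{w\varepsilon}\log\frac{2D}{w\alpha},$$
then the coordinate min/max boxes of the classes are $(\varepsilon,3\alpha)$-certified, using $2\lceil8\log(1/(w\alpha))\rceil$ negatives per mode from (B3).

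Part 1 lets any procedure that needs mode labels run without them, at an extra failure probability $\alpha$. This applies to Theorem 4.5 of Anonymous (2027) as stated, and to (B4) for convex modes. Part 2 is a direct version whose negative budget does not depend on the aspect ratio or the sweep length.

When $\Lambda=O(\log D)$, the exponents under (L) and (C) match Theorem 3.2(1) up to powers of $\log D$. Under (A), the cost $D^{O(\log D)}$ matches Theorem 3.2(2) at $K=\Theta(D)$, up to the constant in the exponent.

## 6 Conclusions and Future Work

An empty margin is enough to recover many high-dimensional modes, even when it is narrow compared with the modes. The shell certificate therefore needs no assumption that a clustering heuristic succeeds.

**Limitations.** The method uses quasi-polynomially many extra unlabeled positives, whereas the certificate with labels has polynomial cost. We report no experiments. The lower bounds apply to statistical queries. Case (C), and only that case, relies on the preprint OpenAI (2026). For general convex modes we obtain the partition and shell negatives, but edge coverage is proved only for boxes. Reducing the powers of $\Lambda$ remains open.

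## A Notation and Imported Results

The letters $c,C$ denote absolute constants, and $Z$ is a standard Gaussian vector.

For polynomials, $q\preceq q'$ means that, modulo the equality constraints, $q'-q$ is a sum of squares and of inequality constraints times squares. This implies $L[q]\le L[q']$. Such relations can be averaged and multiplied by sums of squares. A Boolean variable and its complement are both squares. The degrees used below fit within the chosen order.

We use the standard facts that a log-Sobolev inequality implies a Poincaré inequality and subgaussian tails, and that its constants add under convolution. A nonnegative univariate polynomial or binary form is a sum of squares. A polynomial nonnegative on $(-\infty,a]$ equals $s_0+(a-\lambda)s_1$ for sums of squares $s_0,s_1$. We also use the following results.

**(F1)** If $X$ is centered and $O(1)$-subgaussian and $p$ is even, then $(Cp)^{p/2}|u|^p-\mathbb E(u\cdot X)^p$ is a sum of squares in $u$ (Diakonikolas et al., 2024, Theorem 1.6).

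**(F2)** For $a,\eta\in(0,1/2)$, some odd polynomial of degree $O(a^{-1}\log(1/\eta))$ is bounded by $1$ in absolute value on $[-1,1]$ and is at least $1-\eta$ on $[a,1]$ (see Gilyén et al., 2019).

**(F3)** If $X$ is centered and log-concave with covariance at most $I$, then $\mathbb E\|X\|\le C\log(2D)\,\mathbb E\|Z\|$ for every seminorm. This is Eldan & Lehec (2013, inequality (15)), with their third-moment constant bounded using Klartag's (2023) $O(\log D)$ Poincaré bound.

**(F4)** A centered log-concave density whose unit linear functionals are $a$-subgaussian has log-Sobolev constant at most $Ca^2$ (OpenAI, 2026).

**(F5)** If $\varphi$ is the standard Gaussian density on $\mathbb R$ and $q$ has degree at most $r\ge1$, then $\|q\varphi\|_\infty\le C\sqrt r\,\|q\varphi\|_1$ (Nevai & Totik, 1987).

## B Proofs for Section 3

*Proof of Theorem 3.2.* Consider a null law $P^0$ and alternatives $P^1,\dots,P^J$. Suppose that the Gram matrix of the functions $dP^i/dP^0-1$ in $L^2(P^0)$ has norm at most $A$. Then every query $\psi$ satisfies $\sum_i(P^i\psi-P^0\psi)^2\le A$.

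At tolerance $\theta$, the answer $P^0\psi$ is thus valid for all but $A/\theta^2$ alternatives. A successful test needs $J\theta^2/(3A)$ queries, so the complexity is at least $(J/3A)^{1/3}$.

*Part 1.* Put $\delta=\Delta/\sigma$, $I=[-\delta/2,\delta/2]$ and $r=\lfloor c/\delta^2\rfloor$. For small $c$, (F5) gives

$$\Big|\int_Iq\varphi\Big|\le\frac12\int_{I^c}|q|\varphi\qquad(\deg q\le r).$$

By Hahn–Banach, there is a function $g$ with $g=-1$ on $I$ and $|g|\le1/2$ elsewhere that is orthogonal in $L^2(\varphi)$ to all these polynomials.

Let $P^0=N(0,I_D)$ and $dP^v=(1+g(v\cdot x))\,dP^0$ for unit $v$. The law $P^v$ has two modes at distance $\delta$, each of weight at least $1/5$. Each is $3$-flat relative to a Gaussian restricted to a halfspace.

Choose $J=\lfloor D^{r/4}\rfloor$ unit vectors with pairwise inner products at most $D^{-1/4}$ in absolute value. Random vectors work, since $r\log D=o(\sqrt D)$. By the Hermite expansion of $g$, the off-diagonal Gram entries are at most $D^{-(r+1)/4}$ in absolute value. Hence $A\le2$.

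Finally, scale by $1/D$, translate to the center of $B$, and condition on $B$. Each law changes by $e^{-\Omega(D^2)}$ in total variation, which is negligible at the tolerance in question. Flatness is still at most $3$. A Gaussian restricted to a convex set satisfies the bounds in both (L) and (C).

*Part 2.* Write $K=3^a$, $l=10a$ and $r=\lfloor ca\rfloor$. Choose a random affine map $\mathbb F_3^a\to\mathbb F_3^l$.

With probability at least $1-3^{2a}(7/9)^{10a}=1-o(1)$, every two codewords have symbols $\{0,2\}$ in some coordinate. With probability at least $1-(2el/r)^r3^{-a}=1-o(1)$, any $r$ rows of the linear part are independent. Fix a map with both properties. Any $r$ coordinates of a uniform codeword are then uniform.

Let $P^0$ be uniform on $[1/4,3/4]^D$, and identify the symbols $0,1,2$ with the consecutive thirds of $[1/4,3/4]$. For an $l$-set $S$ of coordinates, condition on the symbols in $S$ forming a codeword. This gives $K$ equally weighted boxes at mutual distance at least $1/6$.

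If $|S\cap S'|\le r$, the centered densities for $S$ and $S'$ are orthogonal, as one sees by conditioning on the shared coordinates. Greedy selection gives $J\ge2^{-l}(D/l)^{r+1}$ sets with such intersections. Since $A\le3^l$, we get $J/A=D^{\Omega(a)}$. ∎

## C Proofs for Section 4

### C.1 Reduction to one mode

Fix $\eta=e^{-C_0\Lambda}$ for a large absolute constant $C_0$. Later constants may depend on $C_0$.

Under (L) we prove slightly more. We allow $P$ to have an additional arbitrary component on $B$ of weight at most $\eta^3$. Let $I_0$ index its samples, and let $I_k$ index those from $P_k$.

Fix a mode $k$. Write $\mathbb E$ for expectation under $\mu=\mu_k$, and set

$$\hat{\mathbb E}g=\sum_{j\in I_k}\pi_jg_j,\qquad \pi_j\propto\frac{d\mu_k}{dP_k}(x_j),\qquad\sum_{j\in I_k}\pi_j=1,\qquad\bar z=\hat{\mathbb E}z.$$

These weights appear only in the analysis.

Fix $J\ge2$ functions bounded by $1$ for each mode, and let $\theta\in(0,1)$. If $n\ge(Je^\Lambda/\theta)^C$, Hoeffding's inequality gives, with probability at least $1-\alpha/4$,

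$$|I_0|\le2\eta^3n,\qquad\frac1{\kappa^2n}\le\pi_j\le\frac{2\kappa^2}{wn},\qquad|\hat{\mathbb E}f-\mathbb Ef|\le\theta\tag{2}$$

for all modes and all the chosen functions.

It suffices to show that every $\mathbf 1_{I_k}$ is feasible and that every relaxed solution satisfies

$$L[\bar z^{6}(1-\bar z)]\le e^{-200\Lambda}\quad\text{on each mode}.\tag{3}$$

Indeed, put $v=\bar z(1-\bar z)$. Both factors are sums of squares, so $v^8\preceq\bar z^6(1-\bar z)$. Three applications of Cauchy–Schwarz give $L[v]\le e^{-25\Lambda}$. Also,

$$\hat{\mathbb E}(L[z]-L[\bar z])^2\le\hat{\mathbb E}L[(z-\bar z)^2]=L[v].$$

The squared distance from $(L[z_j])_j$ to the span of the indicators is therefore at most $\kappa^2Ke^{-25\Lambda}+2\eta^3\le e^{-20\Lambda}$.

### C.2 The Gaussian channel has few large singular values

In §§C.2–C.3, assume (L) and divide all coordinates by $\sigma$. The log-Sobolev constant is now $1$, and $|x|\le e^\Lambda$ on the domain. Put

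$$h=\frac{\Delta}{8\sigma},\qquad\tau^2=\frac{h^2}{4\log(1/\eta)}.$$

Let $X\sim\mu$, let $Y=X+\tau Z$ have law $\nu$, and define $S:L^2(\mu)\to L^2(\nu)$ by $Sf=\mathbb E[f(X)\mid Y]$.

**Lemma C.1.** For every $f$,

$$\|Sf\|^2\le\frac{\|f\|^2+\tau^2|\mathbb Ef|^2}{1+\tau^2}.\tag{4}$$

Moreover, there is a set $\Omega$ with $\mu(\Omega^c)\le\eta^2$ and the following property. Let $\lambda_a>\eta$ be the large singular values of $S_\Omega f=S(\mathbf 1_\Omega f)$, with orthonormal singular functions satisfying $S_\Omega v_a=\lambda_ae_a$. Then $\sum_av_a(x)^2\le Q$ everywhere, where $\log Q=O(\Lambda^3/h^2)$. In particular, there are at most $Q$ such values.

*Proof.* Let $\nu_t$ be the law of $X+\sqrt tZ$. Its log-Sobolev and Poincaré constants are at most $1+t$. For bounded $f$, put $f_t=\mathbb E[f(X)\mid X+\sqrt tZ]$ and $\Phi(t)=\int f_t^2\,d\nu_t$. Both $\nu_t$ and $f_t\nu_t$ solve the heat equation, so integration by parts gives

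$$\Phi'(t)=-\int|\nabla f_t|^2\,d\nu_t.$$

If $\mathbb Ef=0$, then $\Phi'\le-\Phi/(1+t)$. Since $\Phi\le\|f\|^2$, integration proves (4), which extends to $L^2$ by density.

If $f\ge0$ and $\mathbb Ef=1$, Jensen's inequality gives $\mathrm{Ent}(f_t^2)\ge\Phi\log\Phi$. Thus $(\log\Phi)'\le-\log\Phi/(2(1+t))$, and

$$\log\|Sf\|^2\le(1+\tau^2)^{-1/2}\log\|f\|^2.$$

The adjoint $S^*$ preserves probability densities and contracts $L^2$, so the same bound holds for $SS^*$.

Let $p_x$ be the density of $N(x,\tau^2I)$ relative to $\nu$, and let $\varphi_\tau$ be the density of $\tau Z$. The domain is a cube of side $1/\sigma$, so

$$\mathbb E\|p_X\|^2=\int\frac{\mathbb E\varphi_\tau(y-X)^2}{\mathbb E\varphi_\tau(y-X)}\,dy\le\int\sup_x\varphi_\tau(y-x)\,dy\le\Big(1+\frac1{\sigma\tau}\Big)^D.$$

By Markov's inequality, $\Omega=\{x:\log\|p_x\|^2\le CD\Lambda\}$ has the required measure. For $m=\lceil C\Lambda/\tau^2\rceil$ and $x\in\Omega$, pointwise domination of positive operators gives

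$$\|(S_\Omega S_\Omega^*)^mp_x\|^2\le\|(SS^*)^mp_x\|^2\le e.$$

The operator $S_\Omega$ is Hilbert–Schmidt. We may take $v_a=\lambda_a^{-1}\mathbf 1_\Omega(x)\langle p_x,e_a\rangle$. The last display then gives $\sum_a\lambda_a^{4m+2}v_a(x)^2\le e$. Take $Q=e\eta^{-4m-2}$. ∎

Both (4) and operator-norm bounds extend to Hilbert-valued functions by taking coordinates.

### C.3 Proof of Theorem 4.2 under (L)

**Parameters and constraints.** Put $R=C_1\Lambda^3/h$. By (F2), there is a polynomial $\chi$ of degree at most $s=\lceil CR\Lambda/h\rceil$ with

$$\chi(\lambda)+\chi(-\lambda)=1,\qquad0\le\chi\le1\text{ on }[-2R,2R],\qquad\chi\le\eta\text{ on }[-2R,-h].$$

Set $\phi(\lambda)=\chi(-\lambda-3h)$. Then $\phi\ge1-\eta$ on $[-R,-4h]$ and $\phi\le\eta$ on $[-2h,R]$.

Choose

$$p=2\lceil C_2(\log Q+s\Lambda)\rceil,\qquad n=\lceil e^{C_3p\Lambda}\rceil,\qquad t=4p,$$

where $C_2,C_3$ are large and independent of $C_1$. As a function of $C_1$, $\log n$ grows linearly and $R^2$ grows quadratically. We can therefore choose $C_1$ so that $R^2$ exceeds any required constant multiple of $\log n$. Note that $p\Lambda=O(\Lambda^6/h^2)$.

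The shape variables are $u_i\in\mathbb R^D$ and $b_i\in\mathbb R$ for $1\le i\le\bar K$. Write $\ell_i(x)=u_i\cdot x-b_i$. The point variables are $z_j,y_{j0},\dots,y_{j\bar K}$. The constraints are

$$
\begin{gathered}
|u_i|^2=1,\qquad b_i^2\le e^{4\Lambda},\qquad z_j+\sum_{i=0}^{\bar K}y_{ji}=1,\qquad\sum_jy_{j0}\le2\eta^3n,\\
z_j(-\ell_i(x_j)-4h)\ge0,\qquad y_{ji}(\ell_i(x_j)-4h)\ge0,\\
z_j\big((R/100)^2-\ell_i(x_j)^2\big)\ge0\qquad(1\le i\le\bar K).
\end{gathered}\tag{5}
$$

The program has size $(n\bar K)^{O(1)}(2D\bar K)^{O(p)}=e^{O(\Lambda^6/h^2)}$.

**Feasibility.** For each ordered pair of modes, fix a unit vector separating their convex hulls by $8h$. If $K=1$, fix any unit vector. By subgaussianity and flatness, with probability at least $1-\alpha/4$, the samples of each mode have range at most $C\sqrt{\log n}\le R/100-4h$ along all these vectors.

For mode $k$, take as the $u_i$ the vectors pointing toward the other modes, with repetitions as needed. Put $b_i=\max_{j\in I_k}u_i\cdot x_j+4h$ and $z=\mathbf 1_{I_k}$. Assign each point of another mode to its separating facet, and assign $I_0$ to $y_{j0}$. This satisfies (5).

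From now on, fix an arbitrary relaxed solution $L$ and a mode. We use (2) only for fixed monomials and for the Gram matrix in Step 2. Neither depends on $L$. Their number, their bounds and the inverse accuracy needed are all $e^{O(p\Lambda)}$.

Define

$$\langle q,q'\rangle=L[\bar zqq']$$

on polynomials of degree at most $1$ in the point variables and $2s$ in the shape variables. Taking the quotient by null vectors gives a Hilbert space $\mathcal H$. Norms of $\mathcal H$-valued functions are $L^2$ norms under $\hat{\mathbb E}$, $\mu$ or $\nu$, as appropriate. Below, $\ell$ denotes any of the $\pm\ell_i$, and $u$ is its linear part.

**Step 1: moments of a facet.** We claim that

$$\mathbb EL[\bar z(2\ell/R)^p]\le4^{-p},\qquad\hat{\mathbb E}L[\bar z(2\ell/R)^p]\le4^{-p}.\tag{6}$$

Let $m=\mathbb EX$. By (F1) and (2), both the population and the empirical average of $(u\cdot(x-m))^p$ are $\preceq(R/100)^p$. Here sampling errors are absorbed using $\pm u^\beta\preceq1$.

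Apply $(a+b)^p\preceq2^p(a^p+b^p)$ to $\ell(m)=\ell(x_j)-u\cdot(x_j-m)$. Multiply by $z_j$ and average. The last constraint in (5) gives $z_j\ell(x_j)^p\preceq(R/100)^p$, so

$$\bar z\,\ell(m)^p\preceq2^{p+1}(R/100)^p.$$

Now apply the same inequality to $\ell(x)=\ell(m)+u\cdot(x-m)$. Either average of $\bar z\ell^p$ is $\preceq3\cdot4^p(R/100)^p\le(R/8)^p$. This proves (6).

**Step 2: transfer to the population.** Let $f(x)$ be the vector with entries $1$ and $v_a(x)x^\beta$ for $|\beta|\le s$. Its dimension and $\sup|f|^2$ are at most $Qe^{Cs\Lambda}$.

Put $\Sigma=\mathbb Eff^\top$ and $\hat\Sigma=\hat{\mathbb E}ff^\top$. By (2), we may assume $\|\Sigma-\hat\Sigma\|\le\delta:=\eta^2e^{-C's\Lambda}$, for a large constant $C'$ chosen before $C_2$.

For $g=(z_j)_j$ or $g=(y_{ji})_j$, define

$$c_g=\hat{\mathbb E}[fg],\qquad\tilde g(x)=f(x)^\top(\Sigma+\delta I)^{-1}c_g\in\mathcal H.$$

Since $\hat\Sigma\le\Sigma+\delta I$ as matrices, $\|(\Sigma+\delta I)^{-1/2}c_g\|\le\|g\|\le1$. Also $c_g-\mathbb E[f\tilde g]=\delta(\Sigma+\delta I)^{-1}c_g$. Therefore

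$$\|\tilde g\|\le\|g\|\le1,\qquad\|\mathbb E[f\tilde g]-\hat{\mathbb E}[fg]\|\le\sqrt\delta.\tag{7}$$

For each $x$, $\tilde g(x)$ is a linear combination of Boolean variables. The absolute values of its coefficients sum to at most $\sup|f|^2/\delta\le2^p$. By Cauchy–Schwarz, $\tilde g(x)^2\preceq4^p$.

Let $q$ be a univariate polynomial of degree at most $p$, with $|q|\le A$ on $[-R,R]$. Chebyshev's growth bound gives $q(\lambda)\le A(1+(2\lambda/R)^p)$ on $\mathbb R$. Substitute $\lambda=\ell(x)$, multiply by $\bar z\tilde g(x)^2$, and use (6) and (7):

$$\mathbb EL[\bar z\,q(\ell)\tilde g^2]\le A(1+4^p4^{-p})=2A.\tag{8}$$

**Step 3: the empirical channel.** For an $\mathcal H$-valued function on the sample, put

$$\hat Sg=\sum_a\lambda_ae_a\,\hat{\mathbb E}[v_ag].$$

The Gram estimate gives $\|\hat S\|\le2$ and $\|\hat S1-1\|\le\delta+2\eta$.

Let $g$ be as in Step 2, and let $\psi(x)$ be $1$ or $\phi(\ell(x))$. Write $\psi(x)=\sum_{|\beta|\le s}\psi_\beta x^\beta$. The coefficients of $\phi$ are at most $e^{Cs}$, because $|\phi|\le1$ on $[-1,1]$. The bounds on $u_i,b_i$ then give $\psi_\beta^2\preceq e^{Cs\Lambda}$.

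By (7), replacing $\hat{\mathbb E}[v_a\psi g]$ with $\mathbb E[v_a\psi\tilde g]$ changes $\hat S(\psi g)$ by at most $e^{Cs\Lambda}\sqrt\delta\le\eta$. By (8), $\|\psi\tilde g\|\le2$, so the discarded singular values contribute at most $2\eta$. Hence

$$\|\hat S(\psi g)-S_\Omega(\psi\tilde g)\|\le3\eta.\tag{9}$$

Next, the polynomial $\eta^2+(2\lambda/R)^p-(1-\phi(\lambda))^2$ is nonnegative on $(-\infty,-4h]$. Its half-line representation, the margin constraints and (6) give

$$\|z-\phi(\ell_i)z\|^2\le2\eta^2,\qquad\|y_i-\phi(-\ell_i)y_i\|^2\le2\eta^2,$$

where $y_i=(y_{ji})_j$. By (9), $\hat Sz$ and $\hat Sy_i$ are thus within $6\eta$ of $SF$ and $SF'$ respectively, where

$$F=\mathbf 1_\Omega\,\phi(\ell_i)\tilde z,\qquad F'=\mathbf 1_\Omega\,\phi(-\ell_i)\tilde y_i,\qquad\|F\|,\|F'\|\le2.$$

**Step 4: little mass crosses one facet.** Let $X'$ be a conditionally independent copy of $X$ given $Y$. Since $\chi(\lambda)+\chi(-\lambda)=1$,

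$$\langle SF,SF'\rangle=\mathbb E\langle\chi(\ell_i(Y))F(X),F'(X')\rangle+\mathbb E\langle F(X),\chi(-\ell_i(Y))F'(X')\rangle.$$

Define the polynomial $\bar\chi(\lambda)=\mathbb E\chi(\lambda+\tau Z_1)^2$. Modulo $|u_i|^2=1$, we have the polynomial identity

$$\mathbb E_Z\,\chi(\ell_i(x+\tau Z))^2=\bar\chi(\ell_i(x)).$$

For $|\lambda|\le R$, Chebyshev's growth bound shows that the event $|\lambda+\tau Z_1|>2R$ contributes at most $\mathbb E(2\tau Z_1/R)^p\le\eta^2$ to $\bar\chi(\lambda)$. Also $\mathbb P(|\tau Z_1|>h)\le\eta^2$. It follows that $\bar\chi\le2$ on $[-R,R]$ and $\bar\chi\le3\eta^2$ on $[-R,-2h]$.

Since $\phi\le\eta$ on $[-2h,R]$, we have $0\le\bar\chi\phi^2\le3\eta^2$ throughout $[-R,R]$. This polynomial has degree at most $4s\le p$, so (8) yields

$$\mathbb E\|\chi(\ell_i(Y))F(X)\|^2\le6\eta^2.$$

The same argument applies to $F'$, because $(X',Y)$ has the law of $(X,Y)$. Cauchy–Schwarz and Step 3 now give

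$$|\langle\hat Sz,\hat Sy_i\rangle|\le40\eta.\tag{10}$$

This also holds for $i=0$, since (2) and (5) imply $\|y_0\|\le\eta$.

**Step 5: sum over the facets.** The implied constants in this step do not depend on $C_0$. By (7) and $\mu(\Omega^c)\le\eta^2$, the vector $\mathbb E[\mathbf 1_\Omega\tilde z]$ is within $2\eta$ of $\bar z$. Using $z+\sum_iy_i=1$, (10), and (9) with $\psi=1$, we obtain

$$\|\hat Sz\|^2\ge\langle\hat Sz,\hat S1\rangle-O(\bar K\eta)\ge L[\bar z^2]-O(\bar K\eta).$$

On the other hand, $\|\tilde z\|^2\le\|z\|^2=L[\bar z^2]$ and $\|\bar z\|^2=L[\bar z^3]$. Applying (4) to $\mathbf 1_\Omega\tilde z$ gives

$$\|\hat Sz\|^2\le\frac{L[\bar z^2]+\tau^2L[\bar z^3]}{1+\tau^2}+O(\eta).$$

Together these imply $L[\bar z^2(1-\bar z)]=O(\bar K\eta/\tau^2)$. For large $C_0$ this is at most $e^{-200\Lambda}$. Since $\bar z^6(1-\bar z)\preceq\bar z^2(1-\bar z)$, (3) follows. ∎

### C.4 Proof of Theorem 4.2 under (C)

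We restrict each mode to a convex core. A result of this type appears in arXiv:2612.43060, Theorem 10.1. We derive the form needed here.

**Lemma C.2.** Let $\mu$ be a compactly supported log-concave density with covariance at most $I$, and let $0<\epsilon<1/8$. There is a convex set $A$ with $\mu(A)\ge1-\epsilon$ such that $\mu(\cdot\mid A)$ has log-Sobolev constant $O(\log^2(2D)\log^2(1/\epsilon))$.

*Proof.* Center $\mu$. Put $a=C\log(2D)\log(1/\epsilon)$ and $\gamma=N(0,a^2I)$.

If a closed symmetric convex set $A$ has $\gamma(A)\ge3/4$, Borell's lemma gives $\mathbb E\|Z\|_A=O(1/a)$ for its gauge. By (F3) and Borell's lemma for $\mu$, we then have $\mu(A)\ge1-\epsilon$.

Start from $A=\mathbb R^D$. Whenever a set $H=\{|u\cdot x|>r\}$, with $|u|=1$ and $r\ge3$, satisfies $\mu(A\cap H)>\gamma(H)$, remove it from $A$. Throughout, $\gamma(A^c)\le\mu(A^c)$.

By Chebyshev's inequality, one removal costs at most $1/9$ in $\mu$-measure. If $\mu(A^c)\le\epsilon$ before a removal, then $\gamma(A^c)<1/4$ afterward. The preceding paragraph restores the bound $\mu(A^c)\le\epsilon$.

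The process terminates: compact support bounds $r$, so the mass removed at each step is bounded below. At termination, $\mu(|u\cdot x|>r\mid A)\le2e^{-r^2/2a^2}$ for all unit $u$ and $r\ge3$. The restricted law is log-concave and $O(a)$-subgaussian about its mean. Apply (F4). ∎

Apply the lemma to every rescaled $\mu_k$ with $\epsilon=e^{-C_4\Lambda}$. The restricted modes have flatness at most $2\kappa$ and weights at least $w/2$. They satisfy (L) with $\sigma'=O(C_4\sigma\Lambda^2)$ and the same gap.

The new logarithmic parameter is $\Lambda'=O(\Lambda+\log C_4)$. For large $C_4$, the discarded weight is at most $\kappa\epsilon\le e^{-3C_0\Lambda'}$. It can therefore serve as the additional component allowed in §C.1. Section C.3 applies, with size $\exp(O((\sigma/\Delta)^2\Lambda^{10}))$. The algorithm does not need to find the cores. ∎

### C.5 Proof of Theorem 4.2 under (A)

Divide $[0,1]$ into $G=\lceil3/\Delta\rceil$ equal intervals. A Boolean shape variable $\xi_{d,c}$ marks interval $c$ of coordinate $d$ as forbidden. Write $c(x_d)$ for the interval containing $x_d$, and put $\xi_d(x)=\xi_{d,c(x_d)}$. The constraints are

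$$z_j\xi_{d,c}=0\ \text{ if }|c-c(x_{jd})|\le1,\qquad z_j+\sum_d\xi_d(x_j)\ge1.\tag{11}$$

To realize $\mathbf 1_{I_k}$, allow exactly the intervals meeting the sides of $\mathcal N_k$, together with their neighbors. These lie within $2\Delta/3$ of the sides, so every point of another mode has a forbidden coordinate.

Take $r=\lceil C\Lambda\rceil$, $t=Cr$ and $n=(DG)^{Cr}$. The program has size $(DG)^{O(r)}$. The polynomials averaged below have $(DG)^{O(r)}$ coefficients, each bounded by $(DG)^{O(r)}$. Every Boolean monomial lies between $0$ and $1$ in the order $\preceq$. By (2), each exchange of $\hat{\mathbb E}$ and $\mathbb E$ thus costs at most $\eta$, even after multiplication by $Gr^2$.

Fix a mode and a coordinate $d$. Put $W(x)=\sum_{i\ne d}\xi_i(x)$ and $a_i=\mathbb E\xi_i(X)$. Let $\mathrm e_v$ denote the elementary symmetric polynomial of degree $v$ in the coordinates $i\ne d$. Independence under $\mu$ gives

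$$E_v:=\mathrm e_v(a_i)=\mathbb E\binom Wv.$$

**Step 1: factorial moments.** For $v\le2r$, let $q(x)=\mathrm e_v(a_i-\xi_i(x))$. By (11), $z_jq(x_j)=z_jE_v$. By independence, $\mathbb Eq^2=\mathrm e_v(a_i(1-a_i))\preceq E_v$. Hence $\bar zE_v^2\preceq E_v+\eta$.

The polynomial $\zeta=\bar zE_v$ is a sum of squares and satisfies $\zeta^2\preceq\zeta+\eta$. Adding $0\preceq(1-\zeta)^2$ gives $\zeta\preceq1+\eta\le2$.

Split $v=v_1+\dots+v_4$ so that the multinomial coefficient is largest. It is then at least $4^v/(v+1)^3$. Expanding the product shows that $\binom v{v_1,\dots,v_4}E_v\preceq\prod_bE_{v_b}$. Therefore

$$\bar z^4E_v\preceq16(v+1)^34^{-v}.\tag{12}$$

**Step 2: no wall lies inside the mode.** Call an interval *full* if it is contained in side $d$ of the mode. For a full interval $c$ and a neighbor $c'$, put $\omega=(1-\xi_{d,c})\xi_{d,c'}$.

If $c(x_{jd})=c$, then $\omega z_j=\omega\xi_d(x_j)=0$. Thus (11) gives $0\preceq\omega(W(x_j)-1)$, and so $\omega\preceq\omega W(x_j)^2$.

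Let $H=\binom{W-1}{r-1}^2$. At every sample point, $z_j=z_jH(x_j)\preceq H(x_j)$. At points with $c(x_{jd})=c$,

$$\omega H\preceq W^2H=r^2\binom Wr^2.$$

Under $\mu$, $W$ is independent of $X_d$, and the interval $c$ has probability at least $1/G$. We pass from $\hat{\mathbb E}H$ to $\mathbb EH$, condition on $c(X_d)=c$, return to the sample to use the last display, and pass back to the population. This gives

$$\omega\bar z\preceq r^2\,\mathbb E\binom Wr^2+3\eta\preceq r^2\sum_{v=r}^{2r}3^vE_v+3\eta.$$

The second inequality holds because at most $3^v$ ordered pairs of sets have a given union of size $v$. Multiplying by $\bar z^4$ and using (12) gives $\omega\bar z^5\preceq4\eta$, by the choice of $r$.

**Step 3: join the intervals.** Every interval meeting a side is full or adjacent to a full interval, and the full intervals are consecutive. For $j,j'\in I_k$, choose a full interval $c_0$ equal or adjacent to $c(x_{jd})$. Then $z_j\xi_{d,c_0}=0$.

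Telescope the relation $\xi_{d,c'}-\xi_{d,c}\preceq\omega$ along the path from $c_0$ to $c(x_{j'd})$, and sum over $d$:

$$z_j(1-z_{j'})\preceq\sum_dz_j\xi_d(x_{j'})\preceq\sum\omega.$$

The last sum runs over the at most $2DG$ triples $(d,c,c')$. Average over $j,j'$ and multiply by $\bar z^5$ to get $\bar z^6(1-\bar z)\preceq8DG\eta$. This proves (3). ∎

### C.6 Rounding and band hits

*Proof of Lemma 4.3.* Let $\Pi$ be the orthogonal projection onto the span of the $\mathbf 1_{I_k}$. Let $a\in[0,1]^n$ be a data column and $g$ its fitted value.

The vector $\Pi a$ is feasible, so $\|a-g\|_n\le\|a-\Pi a\|_n$. Rigidity gives $\|g-\Pi g\|_n\le\bar K\epsilon$. Expanding the first inequality,

$$\|g-\Pi a\|_n^2\le2\langle a-\Pi a,\,g-\Pi g\rangle_n\le2\bar K\epsilon.$$

On $I_k$, the vector $\Pi a$ equals the corresponding coordinate of the mean. Sum over the $D$ columns and apply Markov's inequality. ∎

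*Proof of Proposition 4.4.* The new point is within $\varepsilon$ of $X$ in $d_\infty$, and hence at Euclidean distance less than $\Delta$. It therefore lies in $\mathcal N^\varepsilon$ and in no other mode.

Given $X'$, it belongs to $\mathcal N_k$ exactly when $X$ lies in the copy of $\mathcal N_k$ shrunk about $X'$ by the factor $(1+\varepsilon/\rho)^{-1}$. The complementary event has probability at least $\kappa^{-1}(1-(1+\varepsilon/\rho)^{-D})$. Bernoulli's inequality finishes the proof. ∎

## D Proof of Theorem 5.1

Algorithm 1 solves $D$ semidefinite programs of the size given by Theorem 4.2. This proves the cost bound after enlarging $C$.

*Part 1.* With probability at least $1-\alpha/2$, the set $\mathcal F$ is $\epsilon$-rigid for $\epsilon=e^{-10\Lambda}$. Conditional on the shuffled sample, the positions of the $M$ input points are uniformly random. By Lemma 4.3, the probability that any of them is exceptional is at most

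$$M\big(\epsilon^2+32D\bar K\epsilon/\Delta^2\big)\le\alpha/2.$$

The empirical means lie in the convex hulls of their modes, so they are at least $\Delta$ apart. Fitted points from the same mode are then at distance less than $\Delta/2$, and those from different modes are at distance greater than $\Delta/2$.

*Part 2.* Analyze the boxes and negatives built from the true partition. By part 1, the algorithm's partition differs from it with probability at most $\alpha$.

Each of the $2DK$ inner edge slabs of width $\varepsilon$ has $P$-mass at least $w\varepsilon/(\kappa\rho)$. By the bound on $M$, all of them contain a positive, except with probability at most $\alpha$. Every min/max box is contained in its mode, so coverage holds.

For each mode, divide the negatives into $b=\lceil8\log(1/(w\alpha))\rceil$ blocks of two. A block hits $\widehat{\mathcal N}_k^\varepsilon\setminus\widehat{\mathcal N}_k$ with probability at least $3/4$. By Hoeffding's inequality, more than half the blocks do so for every mode, except with probability at most $Ke^{-b/8}\le\alpha$.

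These bands lie in $B$ and avoid $\widehat{\mathcal N}$, because $\varepsilon<\Delta$. Every inflation in the sweep contains them. All $M$ positives already lie in $\widehat{\mathcal N}$, so inflation changes only the negative part of the risk. Each median of risk differences is therefore positive, and resolution holds. The three failure probabilities sum to at most $3\alpha$. ∎
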